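\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Feedback Importance Sampling on a Fixed Grid of Brownian Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantization based importance sampling selects a change of measure by minimizing the variance on finitely many paths fixed in advance. We extend this principle from deterministic shifts to feedback drifts, which are needed to reach zero variance. The difficulty is that a feedback optimized on finitely many paths can recognize each path and exploit its future.

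Consider a uniformly elliptic diffusion in dimension $d\geq2$ and let $\beta\in(0,1)$. We show that $N$ Brownian paths evaluate the variance criterion of all feedbacks that are $\beta$-H\"older in space, and merely measurable in time, with uniform error $O(N^{-\beta/d})$. No choice of paths and weights improves this order, and there is no uniform convergence for $\beta=0$. For regular positive European payoffs, the optimized estimator has variance $O(N^{-\beta/d})$.

The underlying result is a form of regularization by noise that holds simultaneously for all H\"older drifts, including drifts chosen after the noise has been seen, for which solutions need not be unique.
\end{abstract}

\section*{Introduction}

We consider the Monte Carlo evaluation of
\begin{equation}\label{model}
\E[F(X)],\qquad dX_t=\mu(t,X_t)\,dt+\sigma(X_t)\,dW_t,\quad X_0=0,\quad t\in[0,1],
\end{equation}
where $X$ takes values in $\R^d$, $W$ is a $q$-dimensional Brownian motion and $F$ is a functional of the path. Importance sampling (IS) replaces $X$ by the diffusion $X^\vartheta$ with drift $\mu+\sigma\vartheta$, for a bounded function $\vartheta(t,x)$. By Girsanov's theorem,
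$$
Y^\vartheta=F(X^\vartheta)\exp\Big(-\int_0^1\langle\vartheta(t,X^\vartheta_t),dW_t\rangle-\frac12\int_0^1|\vartheta(t,X_t^\vartheta)|^2dt\Big)
$$
has mean $\E[F(X)]$. Two more changes of measure give its second moment:
\begin{equation}\label{Q}
Q(\vartheta)=\E\Big[F^2(X)e^{-\int_0^1\langle\vartheta(t,X_t),dW_t\rangle+\frac12\int_0^1|\vartheta(t,X_t)|^2dt}\Big]
=\E\Big[F^2(X^{-\vartheta})e^{\int_0^1|\vartheta(t,X^{-\vartheta}_t)|^2dt}\Big].
\end{equation}
The last form, which contains no stochastic integral, comes from Lemaire and Pag\`es \cite{LeP}.

When $\vartheta$ depends on finitely many parameters, $Q$ can be minimized by stochastic approximation \cite{Ar,LeP} or by Newton's method on a sample average \cite{JL}. Frikha and Sagna \cite{FS} proposed to use a quantizer instead. This is a weighted grid of $N$ points or paths, computed once and used for all later problems. For Gaussian vectors in $\R^d$ and convex Lipschitz payoffs, they recover the optimal shift at Zador's rate $N^{-1/d}$. For diffusions, they optimize over a finite dimensional space of deterministic shifts and indicate convergence in a remark.

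A deterministic shift has zero variance only if $F(X)$ is proportional to the exponential of a Wiener integral. For a positive European payoff, the optimal change of measure is the feedback $\sigma^T\nabla\log u$, where $u$ is the unknown price function \cite{Ne}. It is thus natural to ask whether a fixed grid can be used to search an infinite dimensional class of feedbacks.

There are two reasons for doubt. First, $N$ paths approximate the law of a diffusion only at the rate $(\log N)^{-1/2}$, whether they are optimized or sampled; see \cite{LuP} and, for recent results, \cite{HY,Co}. Second, on a finite grid the present position usually identifies the path, so that an optimized feedback can anticipate the noise. Reppen and Soner \cite{RS} studied this effect in discrete time control. Their estimates, like those of \cite{HPBL}, concern a fixed number of dates. Complexity bounds in continuous time are available for flows of regular vector fields \cite{VKWN,HR}.

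For irregular drifts, Davie \cite{Da} proved that $x=W+\int b(t,x)\,dt$ has a unique solution for almost every Brownian path; see also \cite{FGP,Sh}. The null set must depend on $b$, since a drift of the form $b(x-W_t)$ removes the effect of the noise. These results therefore do not apply to a drift obtained by optimizing on the paths.

We show that the method nevertheless works, and we find the exact order of its uniform error. To describe the result, let $\sigma=I_d$, $d\geq2$ and $\beta\in(0,1)$. Draw independent Brownian paths $W^1,\dots,W^N$. Theorem \ref{main} implies that
\begin{equation}\label{W1}
\E\Big[\sup_b\ \sup_{x^1,\dots,x^N}\ \sup_{t\leq1}\ \mathcal W_1\Big(\frac1N\sum_{i=1}^N\delta_{x^i_t},\ \mathrm{Law}(X^b_t)\Big)\Big]\leq CN^{-\beta/d}.
\end{equation}
Here $b$ runs over a ball of $L^\infty([0,1],C^\beta(\R^d))$, $x^i$ runs over all solutions of $x=W^i+\int b(t,x)\,dt$, $X^b$ is the diffusion with drift $b$, and $\mathcal W_1$ is the Wasserstein distance. The theorem also covers variable $\sigma$, running costs and path-dependent payoffs, and so it applies to \eqref{Q}. The rate is Zador's rate for the state space, raised to the power $\beta$. Arbitrary dependence on time costs nothing. We know of no earlier result giving even the convergence to zero in \eqref{W1}.

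The proof quantizes the drift. At spatial scale $r$, a drift is described by about $r^{-d-2}$ bits, that is, $r^{-d-2}/N$ bits per path. The noise averages the part of the drift at this scale down to size $r^{1+\beta}$, with Gaussian tails. Choosing this part after seeing the noise can thus move a typical path by
$$
r^{1+\beta}\big(r^{-d-2}/N\big)^{1/2}=r^\beta(Nr^d)^{-1/2}.
$$
The two dimensions due to time cancel, and the sum over $r\geq N^{-1/d}$ has order $N^{-\beta/d}$. Most of the work consists in showing that the non-Lipschitz dynamics does not amplify these displacements. We use the transformation of Zvonkin \cite{Zv,FGP}, telescoping along a flow as in \cite{Sh}, and chaining with adaptive truncation as in \cite{Os}.

Section 1 gathers the background on flows and constructs the quantized drifts. Section 2 proves the uniform estimate and applies it to importance sampling. Section 3 shows that the rate is optimal among all grids, and that stationary quantizers achieve at best a logarithmic rate.

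\section{Some results on stochastic flows and quantized drifts}

\subsection{Equations driven by a fixed noise}

\begin{assump}\label{A}
We have $d\geq2$ and $\beta\in(0,1)$. The map $\sigma:\R^d\to\R^{d\times q}$ and all its derivatives are bounded, and $\sigma\sigma^T$ is uniformly positive definite.
\end{assump}

This assumption is in force in Sections 1 and 2. Let $\cH^k(L)$ be the set of Borel maps $b:[0,1]\times\R^d\to\R^k$ such that
$$
|b(t,x)|\leq L,\qquad |b(t,x)-b(t,x')|\leq L|x-x'|^\beta .
$$
We write $C^s$ for the usual H\"older spaces of bounded functions and $\osc_If=\sup_{s,t\in I}|f_t-f_s|$. Constants $C$ never depend on $N$, on the level $j$ below, or on the particular drift.

To record a running cost, we add one coordinate to the state. A function on $\R^d$ is viewed as a function on $\R^{d+1}$ that ignores the last coordinate, and $\sigma$ is given a last row of zeros. For $b\in\cH^{d+1}(L)$, let $X^b$ be the unique strong solution \cite{Ve} of
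$$
dX^b_t=b(t,X^b_t)\,dt+\sigma(X^b_t)\,dW_t,\qquad X_0^b=0 .
$$
We need a meaning for this equation when $b$ depends on $W$. Let $\Xi_t$ be the flow of diffeomorphisms of $d\Xi_t=\sigma(\Xi_t)dW_t$, and set
$$
K_t(y)=(\nabla\Xi_t(y))^{-1},\qquad V^b_t(y)=K_t(y)\,b(t,\Xi_t(y)).
$$

\begin{defn}[Frozen solution]
A frozen solution for $b$ is any path $x_t=\Xi_t(y_t)$ with $y_t=\int_0^tV^b_s(y_s)\,ds$.
\end{defn}

This is the usual treatment of anticipating drifts \cite{OP}. For constant $\sigma$, it says that $x_t=\int_0^tb(s,x_s)ds+\sigma W_t$. For each fixed $b$, the It\^o--Wentzell formula shows that $X^b$ is almost surely a frozen solution. By Carath\'eodory's theorem and \eqref{flow} below, almost surely every $b$ has a frozen solution.

\subsection{Some background estimates}

For $t\in[0,1]$ and an interval $I\subset[0,1]$, put
\begin{align*}
A_t&=\sup_y\,(1+|y|)^{-1/2}\big(|\Xi_t(y)-y|+|\nabla\Xi_t(y)|+|K_t(y)|+|\nabla K_t(y)|\big),\\
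O(I)&=\sup_y\,(1+|y|)^{-1/2}\big(\osc_I\Xi(y)+\osc_IK(y)\big).
\end{align*}
The moment estimates for $\Xi(y)-y$, $K(y)$ and their spatial derivatives \cite[Ch.~4]{Ku} are uniform in $y$. Sobolev's inequality on unit cubes and summation over the cubes give, for every $p<\infty$,
\begin{equation}\label{flow}
\big\|\sup_tA_t\big\|_p\leq C_p,\qquad \|O(I)\|_p\leq C_p|I|^{1/2}.
\end{equation}

Let $P_t$ be the semigroup on $\R^d$ generated by $\mathcal L=\frac12\mathrm{tr}(\sigma\sigma^T\nabla^2)$, and let $p_t$ be its kernel. We use the classical estimates, valid for $t\leq1$ and $0\leq s\leq s'$ (see \cite[Ch.~9]{Fr}),
\begin{equation}\label{heat}
|\nabla_x^m\nabla_z^np_t(x,z)|\leq Ct^{-\frac{d+m+n}2}e^{-\frac{|x-z|^2}{Ct}},\qquad
\|P_tg\|_{C^{s'}}\leq Ct^{-\frac{s'-s}2}\|g\|_{C^s}.
\end{equation}

Let $W^1,\dots,W^N$ be independent copies of $W$ and write $\E_Ng=\frac1N\sum_ig(W^i)$. Suppose that $g$ ranges over at most $e^H$ functions, where $H\geq1$. Then
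\begin{align}
\E\max_g\E_Ng&\leq H/N+\max_g\log\E e^g,\label{max1}\\
\E\max_g\E_Ng&\leq DH/N+2\max_g\E g&&\text{if }0\leq g\leq D,\label{max2}\\
\E\max_g|\E_Ng-\E g|&\leq 2D\sqrt{H/N}&&\text{if }|g|\leq D.\label{max3}
\end{align}
The first bound is Jensen's inequality for $\exp(N\max_g\E_Ng)$. The second is the first applied to $g/D$. The third follows from Hoeffding's lemma.

\subsection{Quantization of the drift}

Put $H_j=2^{j(d+2)}$. A \emph{step of level $j$} is a dyadic time interval of length $4^{-j}$.

\begin{prop}\label{quant}
To every $b\in\cH^{d+1}(L)$ one can associate fields $b_j$, $j\geq0$, of class $C^3$ in space and constant in time on the steps of level $j$, with the following properties.
\begin{itemize}
\item[(i)] $b_j\in\cH^{d+1}(L_1)$ for a constant $L_1\geq L$, and $|\nabla b_j|\leq C2^{(1-\beta)j}$.
\item[(ii)] For $n\geq1$, the restriction of $(b_0,\dots,b_j)$ to $[0,1]\times\{|x|\leq n\}$ takes at most $\exp(Cn^dH_j)$ values as $b$ varies.
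\item[(iii)] $b-b_j=r+r'$, where $|r|\leq C2^{-\beta j}$, $|r'|\leq C$, $|\nabla r'|\leq C2^{(1-\beta)j}$, and $r'(\cdot,x)$ has integral zero on every step of level $j$.
\item[(iv)] The function $u_j(t)=\int_t^1P_{s-t}(b-b_j)(s)\,ds$ satisfies $|u_j|\leq C4^{-j}$ and $|\nabla u_j|\leq C2^{-(1+\beta)j}$.
\end{itemize}
\end{prop}

\begin{proof}
Take an orthogonal basis $(\psi_{l,k})$ of compactly supported $C^3$ wavelets, normalized in $L^\infty$. Level $l=0$ consists of the scaling functions. The functions of level $l\geq1$ have supports of diameter $O(2^{-l})$ and are orthogonal to polynomials of degree at most three. We have
$$
b(t,\cdot)=\sum_{l,k}\alpha_{l,k}(t)\psi_{l,k},\qquad|\alpha_{l,k}(t)|\leq C2^{-\beta l}.
$$
Conversely, such a bound on the coefficients bounds the $C^\beta$ norm \cite{Me}.

We obtain $b_j$ in three operations. First discard the levels $l>j$. Then average each remaining coefficient over each step of level $j$. Finally round its components toward zero, to multiples of $2^{-\beta l}4^{l-j}$.

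Property (i) follows from the bound on the coefficients. A component at level $l$ has at most $C4^{j-l}$ possible values on each step. The logarithm of the number of restrictions of $b_j$ is therefore at most
$$
C4^j\sum_{l\leq j}n^d2^{ld}(1+j-l)\leq Cn^dH_j .
$$
Summing this geometric bound over the fields $b_0,\dots,b_j$ gives (ii). For (iii), let $r$ be the error of the first and third operations, and $r'$ that of the second.

For (iv), let $g=\sum_kg_k\psi_{l,k}$ with $|g_k|\leq1$. We claim that
\begin{equation}\label{wav}
\|P_tg\|_{C^m}\leq C2^{lm}(1+4^lt)^{-2},\qquad m\leq3,\quad t\leq1.
\end{equation}
If $4^lt\leq1$, this follows from $\|g\|_{C^m}\leq C2^{lm}$. Otherwise $l\geq1$, and on the support of each wavelet we may subtract from $\nabla_x^mp_t(x,\cdot)$ its Taylor polynomial of degree three. Then \eqref{heat} gives the bound $C2^{-4l}t^{-(m+4)/2}$, which implies \eqref{wav}.

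Now let the $g_k$ depend on time, put $u(t)=\int_t^1P_{s-t}g(s)\,ds$, and let $m\in\{0,1\}$. If $|g_k|\leq D$, then \eqref{wav} yields $\|u(t)\|_{C^m}\leq CD2^{l(m-2)}$. Suppose instead that $|\int_t^sg_k|\leq D'$ for all $t\leq s$. With $G(s)=\int_t^sg$, integration by parts gives
$$
u(t)=P_{1-t}G(1)-\int_t^1\mathcal LP_{s-t}G(s)\,ds,
$$
so that $\|u(t)\|_{C^m}\leq CD'2^{lm}$.

For the three operations we have, respectively, $D=C2^{-\beta l}$, $D'=C2^{-\beta l}4^{-j}$ and $D=C2^{-\beta l}4^{l-j}$. Hence
$$
\|u_j(t)\|_{C^m}\leq C\sum_{l>j}2^{l(m-2-\beta)}+C4^{-j}\sum_{l\leq j}2^{l(m-\beta)},
$$
which is (iv).
\end{proof}

\section{Feedback importance sampling algorithm}

\subsection{Stability of frozen solutions}

We first fix the scales. Define $J$ by $2^{Jd}\leq N<2^{(J+1)d}$. Since $(1+3\beta)/2>2\beta\geq\beta(d+2)/d$, we can choose $a$ and $\kappa$ such that
\begin{equation}\label{exps}
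1-\beta<a<2(1-\beta),\qquad \beta\,\frac{d+2}d<\kappa<\min\Big(1+\beta-\frac a2,\ \frac{d+2}d\Big).
\end{equation}
Let $\cI_j$ be the partition of $[0,1]$ into intervals of length $2^{-\lceil aj\rceil}$, and put $\gamma=a-1+\beta>0$.

Let $R$ be the least integer $\geq2$ that dominates the three quantities
$$
\sup_tA_t,\qquad\sup_I|I|^{-1/3}O(I),\qquad 2^{-J}\sum_{I\text{ step of level }J}O(I).
$$
By \eqref{flow}, all moments of $R$ are bounded uniformly in $N$. For the second quantity, use a union bound over dyadic intervals.

We shall truncate at the height $M=N^\eta$, where $\eta>0$ is small and is chosen at the end. We take $N$ large in terms of $\eta$. The letter $c$ denotes an \emph{exponent}, which may increase from line to line but depends neither on $N$ nor on $\eta$. Since $R,M\geq2$, the factors $R^c$ and $M^c$ absorb constants independent of $\eta$.

Along a curve with $|\dot y_t|\leq L_1|K_t(y_t)|$, the quantity $(1+|y_t|)^{1/2}$ varies at speed at most $L_1R$. We call such a curve \emph{admissible} if $y_0=0$. All admissible curves stay in a ball $B$. Any curve with this speed bound that meets $B$ stays in a larger ball $B'$. Both balls are centered at zero, and their radii are functions of $R$ bounded by $R^c$. On $B'$, the maps $\Xi,\nabla\Xi,K,\nabla K$ are bounded by $R^c$.

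Let $\ell_j$ be the larger of the Lipschitz constants on $B'$ of $V^{b_j}$ and $V^{b_{j+1}}$. On $\{R\leq M\}$, Proposition \ref{quant}(i) gives $\ell_j|I|\leq M^c2^{-\gamma j}$ for $I\in\cI_j$. We can thus fix a deterministic $j_0$, with $2^{j_0}\leq M^c$, such that on this event
\begin{equation}\label{lip}
\ell_j|I|\leq2^{-\gamma(j-j_0)},\qquad I\in\cI_j,\quad j\geq j_0.
\end{equation}

Let $\phi^j_{s,t}$ be the flow of $\dot y=V_t^{b_j}(y)$, and set
$$
y^j_t=\phi^j_{0,t}(0),\qquad x^j_t=\Xi_t(y^j_t),\qquad\Lambda_j=\sup_{s\leq t}\,\sup_{y\in B}|\nabla\phi^j_{s,t}(y)|.
$$
The dependence on $b$ is omitted from the notation. The first estimate follows the method of \cite{FGP}.

\begin{prop}\label{jac}
For every $p<\infty$, we have $\sup_{b,j}\E\Lambda_j^p\leq C_p$.
\end{prop}

\begin{proof}
By \eqref{heat}, the operator $g\mapsto\int_t^1e^{-\lambda(s-t)}P_{s-t}g(s)\,ds$ maps $L^\infty C^\beta$ into $L^\infty C^{2+\beta/2}$ with norm $O(\lambda^{-\beta/4})$. For a large $\lambda$, independent of $b$ and $j$, the contraction principle gives a solution of
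$$
U(t)=\int_t^1e^{-\lambda(s-t)}P_{s-t}\big(b_j+\nabla U\,b_j\big)(s)\,ds
$$
with $\|U(t)\|_{C^{2+\beta/2}}\leq C$ and $|\nabla U|\leq1/2$.

The process $X_t(\xi)=\Xi_t(\phi^j_{0,t}(\xi))$ solves the stochastic equation with drift $b_j$, started at $\xi$. By It\^o's formula, $\widetilde X_t=X_t+U(t,X_t)$ satisfies
$$
d\widetilde X_t=\lambda U(t,X_t)\,dt+\big((I+\nabla U)\sigma\big)(t,X_t)\,dW_t .
$$
As functions of $\widetilde X_t$, these coefficients are bounded in $L^\infty C^{1+\beta/2}$. The Jacobian of this equation and its inverse therefore solve linear equations whose coefficients are bounded $\beta/2$-H\"older functions of $\widetilde X_t$. By the Burkholder--Davis--Gundy and Gronwall inequalities, both are bounded and $\beta/2$-H\"older as functions of the initial point with values in $L^p(\Omega;C[0,1])$, for every $p$.

Kolmogorov's criterion on unit cubes now shows that
$$
\Lambda^*=\sup_{\xi,t}\,(1+|\xi|)^{-1}\big(|\nabla X_t(\xi)|+|\nabla X_t(\xi)^{-1}|\big)
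$$
has moments bounded uniformly in $b$ and $j$. For $y\in B$, the point $\xi=(\phi^j_{0,s})^{-1}(y)$ lies in $B'$, and
$$
\nabla\phi^j_{s,t}(y)=K_t(\phi^j_{s,t}(y))\,\nabla X_t(\xi)\,\nabla X_s(\xi)^{-1}\,\nabla\Xi_s(y).
$$
Thus $\Lambda_j\leq R^c(\Lambda^*)^2$.
\end{proof}

We measure the failure of an admissible curve $y$ to solve the equation of level $j$ by
$$
\rho^j_t=y_t-\int_0^tV^{b_j}_s(y_s)\,ds,\qquad\Delta_j(y)=\sum_{I\in\cI_j}\osc_I\rho^j .
$$
For $I=[s,t]\in\cI_j$, we also define
$$
S_I(\xi)=\osc_I\int_s^{\,\cdot}V_u^{b_{j+1}-b_j}\big(\phi^{j+1}_{s,u}(\xi)\big)\,du,\qquad S_j=\sum_{I\in\cI_j}\sup_{\xi\in B}S_I(\xi).
$$
The next result is deterministic. It reduces the study of a possibly anticipating curve to that of the $S_I(\xi)$, which involve adapted processes only. Its second part passes through all the fine levels with a bounded loss and without using their constants $\Lambda_l$.

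\begin{prop}\label{det}
Suppose that $R\leq M$ and $j_0\leq j\leq k$. Every admissible curve $y$ satisfies
\begin{itemize}
\item[(i)] $\|y-y^j\|_\infty\leq3\Lambda_j\Delta_j(y)$,
\item[(ii)] $\Delta_j(y)\leq C\big(\Delta_k(y)+\sum_{l=j}^{k-1}S_l\big)$.
\end{itemize}
If moreover $\dot y_t=V^b_t(y_t)$, then
\begin{itemize}
\item[(iii)] $\Delta_J(y)\leq R^c2^{-\beta J}$.
\end{itemize}
\end{prop}

\begin{proof}
Let $I=[s,t]\in\cI_j$. Gronwall's lemma and \eqref{lip} give
\begin{equation}\label{gron}
\sup_{u\in I}|y_u-\phi^l_{s,u}(y_s)|\leq3\osc_I\rho^l,\qquad l\in\{j,j+1\}.
\end{equation}

(i) Fix a time $t$. Let $0=t_0<\dots<t_m=t$ consist of $t$ and the earlier endpoints of $\cI_j$. Then
$$
y_t-y^j_t=\sum_{i=1}^m\Big[\phi^j_{t_i,t}(y_{t_i})-\phi^j_{t_i,t}\big(\phi^j_{t_{i-1},t_i}(y_{t_{i-1}})\big)\Big].
$$
In each term, both arguments of $\phi^j_{t_i,t}$ lie on admissible curves, hence in the convex set $B$. Apply \eqref{gron} with $l=j$.

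(ii) We have $\rho^j=\rho^{j+1}+\int_0^\cdot V_u^{b_{j+1}-b_j}(y_u)\,du$. On $I=[s,t]\in\cI_j$, replace $y_u$ in this integral by $\phi^{j+1}_{s,u}(y_s)$. By \eqref{lip} and \eqref{gron},
$$
\osc_I\rho^j\leq\big(1+6\cdot2^{-\gamma(j-j_0)}\big)\osc_I\rho^{j+1}+S_I(y_s).
$$
The oscillation is subadditive and $\cI_{j+1}$ refines $\cI_j$. Therefore
$$
\Delta_j(y)\leq\big(1+6\cdot2^{-\gamma(j-j_0)}\big)\Delta_{j+1}(y)+S_j .
$$
The product of all the factors is bounded in terms of $\gamma$, so iteration proves (ii).

(iii) Here $\rho^J=\int_0^\cdot V_u^{r+r'}(y_u)\,du$, with $r,r'$ as in Proposition \ref{quant}(iii). The contribution of $r$ is at most $R^c2^{-\beta J}$.

On a step $I$ of level $J$, freeze $K_u(y_u)$ and $\Xi_u(y_u)$ at the left endpoint. The frozen integral involving $r'$ vanishes, so
$$
\Big|\int_IV_u^{r'}(y_u)\,du\Big|\leq R^c\,4^{-J}2^{(1-\beta)J}\big(O(I)+|I|\big).
$$
By the definition of $R$, these terms add up to at most $R^c2^{-\beta J}$. Each oscillation in $\Delta_J$ also involves at most two incomplete steps. Together these contribute at most $R^c2^{aJ}4^{-J}\leq R^c2^{-\beta J}$.
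\end{proof}

We now estimate the averaging effect of the noise.

\begin{prop}\label{avg}
There is an exponent $c_1$ such that, for all $b$ and $j\geq j_0$, the variable
$$
Z_j=2^{(1+\beta)j}\big(R^{-c_1}S_j-2^{-\kappa j}\big)_+
$$
satisfies $\E\big[e^{Z_j^2}\1_{\{R=n\}}\big]\leq2$ for every integer $n\in[2,M]$.
\end{prop}

\begin{proof}
Fix $n$. Use the deterministic balls $B,B'$ corresponding to the value $R=n$, and stop the integrals defining $S_I(\xi)$ at the time $\tau=\inf\{t:A_t>n\}$. This changes nothing on $\{R=n\}$. Before $\tau$, the bounds on $B'$ hold with $n$ in place of $R$, and \eqref{lip} remains valid.

Put $g=b_{j+1}-b_j$ and $v=u_j-u_{j+1}$. Then $\partial_tv+\mathcal Lv=-g$, and Proposition \ref{quant}(iv) gives
$$
|v|\leq C4^{-j},\qquad|\nabla v|\leq C2^{-(1+\beta)j}.
$$
Fix $I=[s,t]\in\cI_j$ and $\xi\in B$. Let $X_u$ and $k_u$ be the values of $\Xi_u$ and $K_u$ at $\phi^{j+1}_{s,u}(\xi)$. By the It\^o--Wentzell formula, $X$ solves the stochastic equation with drift $b_{j+1}$, and $k$ is an It\^o process. Before $\tau$, both $k$ and its coefficients are bounded by $n^c$. Writing $v_u=v(u,X_u)$, we have
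$$
k_u\,g(u,X_u)\,du=-d(k_uv_u)+k_u\nabla v\,(b_{j+1}\,du+\sigma\,dW_u)+(dk_u)v_u+d\langle k,v\rangle_u .
$$
The left side is the integrand in $S_I(\xi)$. After integration, the right side consists of a term bounded by $n^c(4^{-j}+2^{-(1+\beta)j}|I|)$ and a martingale with bracket at most $n^c4^{-(1+\beta)j}|I|$.

Set $\varsigma=n^c2^{-(1+\beta)j}|I|^{1/2}$, with $c$ large. By \eqref{exps}, $4^{-j}\leq C2^{-(1+\beta)j}|I|^{1/2}$. The exponential martingale inequality therefore gives
$$
\P\big(S_I(\xi)>z\varsigma\mid\mathcal F_s\big)\leq2e^{-z^2},\qquad z\geq0,
$$
where $(\mathcal F_s)$ is the Brownian filtration.

By \eqref{lip}, $S_I$ is $6$-Lipschitz on $B$. This ball has a $4^{-j}$-net with at most $(n^c4^j)^{d+1}$ points. A union bound yields
$$
\sup_{\xi\in B}S_I(\xi)\leq\varsigma\big(C\sqrt{j+\log n}+\zeta_I\big),
$$
where $\zeta_I\geq0$ is $\mathcal F_t$-measurable and $\P(\zeta_I>z\mid\mathcal F_s)\leq e^{-z^2}$. In particular,
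$$
\E[e^{\lambda\zeta_I}\mid\mathcal F_s]\leq1+2\lambda e^{\lambda^2/4}\leq e^{2\lambda+\lambda^2/4},\qquad\lambda\geq0 .
$$
Let $m=1/|I|$ be the number of intervals. Successive conditioning and Chernoff's bound show that $\sum_I\zeta_I\leq2m+\sqrt{2m}\,Z$, where $Z\geq0$ and $\P(Z>z)\leq e^{-2z^2}$. Thus $\E e^{Z^2}\leq2$, and on $\{R=n\}$
$$
S_j\leq n^c\big(\sqrt{j+1}\,2^{-(1+\beta-a/2)j}+2^{-(1+\beta)j}Z\big).
$$
Since $\kappa<1+\beta-a/2$, we have $Z_j\leq Z$ on this event when $c_1$ is large enough.
\end{proof}

\subsection{A law of large numbers for all H\"older drifts}

Let $\mathcal K_n$ be the set of paths that start at $0$ and have $\frac13$-H\"older constant at most $n$.

\begin{defn}[Regular family]\label{reg}
A family $\mathcal G$ of Borel path functionals is regular if there is $p_0$ such that, for every $n\geq2$:
\begin{itemize}
\item[(i)] on $\mathcal K_n$, each $\Phi\in\mathcal G$ is bounded by $n^{p_0}$ and is $n^{p_0}$-Lipschitz for the supremum norm;
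\item[(ii)] for $\varepsilon\leq1$, the family has an $\varepsilon$-net for the uniform distance on $\mathcal K_n$ with at most $\exp(n^{p_0}\varepsilon^{-d})$ elements.
\end{itemize}
\end{defn}

\noindent\textbf{Examples.} Any finite family of Lipschitz path functionals is regular. Next let $f$ range over the $1$-Lipschitz functions on $\R^d$ with $|f(0)|\leq1$. By the classical entropy bound \cite[Thm.~2.7.1]{VW}, the functionals $f(x_t)$, $t\in[0,1]$, form a regular family. This choice gives \eqref{W1}. The same holds for the functionals $f(\pi(x))$, where $\pi$ is a fixed Lipschitz map from paths to $\R^d$, such as a vector of averages or running extrema.

\begin{thm}\label{main}
Let Assumption \ref{A} hold and let $\mathcal G$ be regular. For every $N\geq1$ there is a random variable $\mathcal E_N$, depending on $W^1,\dots,W^N$, such that
$$
\E\,\mathcal E_N\leq CN^{-\beta/d}
$$
and, almost surely,
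$$
\Big|\frac1N\sum_{i=1}^N\Phi(x^{(i)})-\E\Phi(X^b)\Big|\leq\mathcal E_N
$$
simultaneously for all $b\in\cH^{d+1}(L)$, all $\Phi\in\mathcal G$ and all frozen solutions $x^{(i)}$ for $b$ driven by $W^i$. The constant depends only on $d,q,\beta,L,\sigma$ and $p_0$.
\end{thm}

\begin{proof}
If $y$ is admissible, the path $\Xi(y)$ lies in $\mathcal K_{R^c}$. On such paths, every $\Phi\in\mathcal G$ is bounded by $R^c$ and is $R^c$-Lipschitz. In particular, it suffices to treat large $N$.

By \eqref{exps}, we can fix $\varepsilon>0$ such that $(1-\varepsilon)\kappa/(d+2)>\beta/d$. Let $j_1$ be the largest integer with $H_{j_1}\leq N^{1-\varepsilon}$. Finitely many exponents $c$ occur below, and none depends on $\eta$. We choose $\eta$ so small that, for all of them and for large $N$,
\begin{equation}\label{eta}
j_0<j_1<J,\qquad M^c2^{-\kappa j_1}\leq N^{-\beta/d},\qquad M^cH_{j_1}\leq N .
\end{equation}

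We shall repeatedly use the following consequence of Proposition \ref{quant}(ii). Restrict the random objects $x^l,\Lambda_l$ for $l\leq j$, and $Z_l$ for $l<j$, to the event $\{R\leq n\}$. As $b$ varies, this list takes at most $\exp(n^cH_j)$ different forms as a function of $W$. All the suprema that we estimate below are therefore finite maxima.

\medskip
\noindent\emph{Step 1: the gain from seeing the noise.}
Fix $n\leq M$ and $j_0\leq l<J$, and let $g=(Z_l-M)_+^2\1_{\{R=n\}}$. Since $(z-M)^2\leq z^2-M^2$ for $z\geq M$, Proposition \ref{avg} gives $\E e^g\leq1+2e^{-M^2}\leq1+1/N$. By \eqref{max1},
$$
\E\sup_b\E_Ng\leq n^cH_l/N .
$$
Multiply by $n^{-2c_2}$, with $c_2$ large, and sum over $n$. We get
$$
\E\sup_b\E_N\big[R^{-2c_2}(Z_l-M)_+^2\1_{\{R\leq M\}}\big]\leq H_l/N .
$$
Define
$$
\Theta=\1_{\{R\leq M\}}\Big(2^{-\beta J}+R^{-c_2}\sum_{l=j_0}^{J-1}2^{-(1+\beta)l}(Z_l-M)_+\Big).
$$
We have $2^{-(1+\beta)l}\sqrt{H_l}=2^{(d/2-\beta)l}$ and $d/2>\beta$. Minkowski's inequality gives
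\begin{equation}\label{theta}
\Big(\E\sup_b\E_N\Theta^2\Big)^{1/2}\leq2^{-\beta J}+N^{-1/2}\sum_{l<J}2^{(d/2-\beta)l}\leq CN^{-\beta/d}.
\end{equation}

Now combine the three parts of Proposition \ref{det}, with $k=J$, and use $Z_l\leq M+(Z_l-M)_+$. On $\{R\leq M\}$, every frozen solution $x$ for $b$ satisfies
\begin{equation}\label{close}
\|x-x^j\|_\infty\leq R^c\Lambda_j\big(M2^{-\kappa j}+\Theta\big),\qquad j_0\leq j\leq j_1 .
\end{equation}

\medskip
\noindent\emph{Step 2: chaining up to the last stable level.}
For $j_0\leq j\leq j_1$, consider the decreasing events
$$
\Gamma_j=\{R\leq M\}\cap\bigcap_{j_0\leq l\leq j}\{\Lambda_l\leq M\}\cap\bigcap_{j_0\leq l<j}\{Z_l\leq M\}.
$$
The moment bounds on $R$ and Propositions \ref{jac} and \ref{avg} give $\P(\Gamma_j^{\,\complement})\leq1/N$ for large $N$, uniformly in $b$. By \eqref{max2},
\begin{equation}\label{bad}
\E\sup_b\E_N\1_{\Gamma_j^{\,\complement}}\leq M^cH_j/N .
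\end{equation}

For $\Phi\in\mathcal G$, let $\Phi_j$ be a nearest element in a $2^{-\kappa j}$-net on $\mathcal K_{M^c}$. Since $\kappa d<d+2$, we can take this net with at most $\exp(M^cH_j)$ elements. On $\Gamma_{j_0}$, let $T$ be the largest $j\leq j_1$ for which $\Gamma_j$ holds. Set
$$
\Psi=\Phi_T(x^T)\1_{\Gamma_{j_0}}=\Phi_{j_0}(x^{j_0})\1_{\Gamma_{j_0}}+\sum_{j=j_0+1}^{j_1}\big(\Phi_j(x^j)-\Phi_{j-1}(x^{j-1})\big)\1_{\Gamma_j}.
$$
Since $\Delta_j(y^j)=0$, Proposition \ref{det} gives, on $\Gamma_j$ and for $j>j_0$,
$$
\|x^j-x^{j-1}\|_\infty\leq R^c\Lambda_{j-1}S_{j-1}\leq M^c2^{-\kappa j}.
$$
The term of index $j$ in $\Psi$ is thus bounded by $M^c2^{-\kappa j}$. This also holds for $j=j_0$, because $2^{j_0}\leq M^c$. As $(b,\Phi)$ varies, this term ranges over at most $\exp(M^cH_j)$ functions. By \eqref{max3}, \eqref{eta} and $\kappa<(d+2)/2$,
\begin{equation}\label{chain}
\E\sup_{b,\Phi}|\E_N\Psi-\E\Psi|\leq M^c\sum_{j\leq j_1}2^{-\kappa j}\sqrt{H_j/N}\leq M^c2^{-\kappa j_1}\leq N^{-\beta/d}.
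\end{equation}

\medskip
\noindent\emph{Step 3: the remainder.}
On $\Gamma_{j_0}$, we apply \eqref{close} with $j=T$, noting that $\Gamma_{T+1}$ fails if $T<j_1$. Outside $\Gamma_{j_0}$, we use $|\Phi(x)|\leq R^c$. For every frozen solution $x$ and every $\Phi\in\mathcal G$, this gives $|\Phi(x)-\Psi|\leq\mathcal R_b$, where
$$
\mathcal R_b=R^c\1_{\{R>M\}}+M^c2^{-\kappa j_1}+M^c\sum_{j=j_0}^{j_1}2^{-\kappa j}\1_{\Gamma_j^{\,\complement}}+\Upsilon\Theta,\qquad\Upsilon=R^c\Lambda_T\1_{\Gamma_{j_0}} .
$$
We bound $\E\sup_b\E_N$ of each term. The first does not depend on $b$ and contributes $O(1/N)$. By \eqref{bad} and \eqref{eta}, the next two contribute $O(N^{-\beta/d})$.

For the last term, $\Upsilon^2$ is bounded by $M^c$ and ranges over at most $\exp(M^cH_{j_1})$ functions. Proposition \ref{jac} gives
$$
\E\Upsilon^2\leq\E\big[R^c\Lambda_{j_1}^2\big]+M^c\,\P(\Gamma_{j_1}^{\,\complement})\leq C .
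$$
Hence \eqref{max2} and \eqref{eta} yield $\E\sup_b\E_N\Upsilon^2\leq C$. With \eqref{theta} and the Cauchy--Schwarz inequality, we conclude that
\begin{equation}\label{rest}
\E\sup_b\E_N\mathcal R_b\leq CN^{-\beta/d}.
\end{equation}

For each fixed $b$, $X^b$ is almost surely a frozen solution, so $|\E\Phi(X^b)-\E\Psi|\leq\E\mathcal R_b$. This number is at most the left side of \eqref{rest}. By \eqref{chain} and \eqref{rest}, the theorem holds with
$$
\mathcal E_N=\sup_{b,\Phi}|\E_N\Psi-\E\Psi|+\sup_b\E_N\mathcal R_b+\sup_b\E\mathcal R_b .
$$
\end{proof}

\begin{rem}
When $\sigma$ is constant, the proof gives two further statements.

$\bullet$ In Definition \ref{reg}, one may replace $n^{p_0}$ by $e^{p_0n}$. Enlarge $R$ so that it exceeds the exponential of the $\frac13$-H\"older constant of $W$. Its moments remain bounded, by Fernique's theorem, and all the paths on which $\Phi$ is evaluated lie in some $\mathcal K_n$ with $e^n\leq R^c$. This covers basket and Asian calls in the Black--Scholes model, written in logarithmic coordinates.

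$\bullet$ Frozen solutions may be replaced by the Euler scheme $x_t=\sigma W_t+\int_0^tb(s,x_{h\lfloor s/h\rfloor})\,ds$, for any $h\leq N^{-3/d}$. Apart from admissibility, the equation for $x$ was used only in Proposition \ref{det}(iii), where the scheme adds at most $R^ch^{\beta/3}$.
\end{rem}

\subsection{Optimizing the change of measure}

We return to \eqref{model}. The grid $W^1,\dots,W^N$ is drawn once and stored. For $\mu\in\cH^d(L)$ and $\vartheta\in\cH^q(L)$, choose any frozen solutions $x^{(i)}$ for the drift $\mu-\sigma\vartheta$, and put
\begin{equation}\label{QN}
Q_N(\vartheta)=\frac1N\sum_{i=1}^NF^2(x^{(i)})\exp\Big(\int_0^1|\vartheta(t,x^{(i)}_t)|^2dt\Big).
\end{equation}
Given a nonempty set $\mathcal T\subset\cH^q(L)$, the algorithm selects $\widehat\vartheta\in\mathcal T$ such that
$$
Q_N(\widehat\vartheta)\leq\inf_{\mathcal T}Q_N+N^{-\beta/d}.
$$
It then simulates $Y^{\widehat\vartheta}$ with a new Brownian motion. The variances below refer to this simulation, the grid being fixed.

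\begin{thm}\label{IS}
Let Assumption \ref{A} hold and let $F$ range over a regular family of payoffs. There is a random variable $\mathcal E_N$, with $\E\,\mathcal E_N\leq CN^{-\beta/d}$, such that almost surely, for all $F$, all $\mu\in\cH^d(L)$ and all $\mathcal T$,
$$
\sup_{\vartheta\in\cH^q(L)}|Q_N(\vartheta)-Q(\vartheta)|\leq\mathcal E_N,\qquad
\Var Y^{\widehat\vartheta}\leq\inf_{\vartheta\in\mathcal T}\Var Y^\vartheta+2\mathcal E_N+N^{-\beta/d}.
$$
Suppose in particular that $\mu\in\cH^d(L_0)$ and $F(x)=f(x_1)$, with $f\geq1/L_0$ and $\|f\|_{C^{1+\beta}}\leq L_0$. If $L$ is large enough in terms of $L_0,\beta,\sigma$ and $\mathcal T=\cH^q(L)$, the infimum is zero. There is then one deterministic grid for which
$$
\Var Y^{\widehat\vartheta}\leq CN^{-\beta/d}
$$
holds for all these drifts $\mu$ and payoffs $f$.
\end{thm}

\begin{proof}
The fields $b=(\mu-\sigma\vartheta,|\vartheta|^2)$ belong to $\cH^{d+1}(L')$ for a constant $L'$. Write a path in $\R^{d+1}$ as $(x,z)$. The functionals $\Phi(x,z)=F^2(x)\exp(\min(z_1,L^2))$ form a regular family, and \eqref{Q} says that $Q(\vartheta)=\E\Phi(X^b)$. Theorem \ref{main} gives the first inequality. The second follows because the mean of $Y^\vartheta$ does not depend on $\vartheta$.

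The European payoffs in the statement form a regular family. By \eqref{heat} and the contraction principle, with an exponential weight in time, the equation
$$
u(t)=P_{1-t}f+\int_t^1P_{s-t}\langle\mu,\nabla u\rangle(s)\,ds
$$
has a solution bounded in $L^\infty C^{1+\beta}$ in terms of $L_0,\beta,\sigma$. Again by \eqref{heat}, $u(t)$ is bounded in $C^{2+\beta/2}$ locally in $t<1$. It\^o's formula shows that $u(t,x)=\E[f(X_1)\mid X_t=x]\geq1/L_0$.

Hence $\vartheta^*=\sigma^T\nabla u/u$ lies in $\cH^q(L)$ for large $L$. Applying It\^o's formula to $\log u$ gives
$$
f(X_1)=u(0,0)\exp\Big(\int_0^1\langle\vartheta^*(t,X_t),dW_t\rangle-\frac12\int_0^1|\vartheta^*(t,X_t)|^2dt\Big).
$$
By the first expression in \eqref{Q}, $Q(\vartheta^*)=(\E f(X_1))^2$, so the infimum is zero. Finally, take any realization of the grid for which the preceding inequalities hold and $\mathcal E_N\leq\E\,\mathcal E_N$.
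\end{proof}

\begin{rem}
$\bullet$ By Markov's inequality, one random draw gives the bound $CN^{-\beta/d}/p$ with probability at least $1-p$. The set $\mathcal T$ may depend on the grid. It may use unrelated functions of $x$ at arbitrarily many dates, and the bound does not depend on their number.

$\bullet$ The theorem controls the error due to the grid. It makes no claim on the cost of minimizing $Q_N$, which need not be convex. Its first inequality certifies the output of any optimization method that stays in $\cH^q(L)$.
\end{rem}

\section{Illustrations of sharpness}

In this section $\sigma=I_d$, $\mu=0$ and $F=1$. A \emph{weighted grid} consists of $N$ continuous paths $w^i$ starting at zero, together with real weights. We define $Q_N$ as in \eqref{QN}, with these paths, and with the weights in place of $1/N$. Let $\mathbf e$ be the first coordinate vector.

\subsection{Arbitrary grids}

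The following argument adapts the classical use of a function that vanishes at all the nodes of a quadrature rule.

\begin{prop}\label{low}
Let $\beta\in[0,1)$. There is $c_0>0$ such that every weighted grid of size $N$ satisfies
$$
\sup_{\vartheta\in\cH^d(2)}|Q_N(\vartheta)-Q(\vartheta)|\geq c_0N^{-\beta/d}.
$$
The same lower bound holds for the approximation of $\E\langle\mathbf e,X_1^{-\vartheta}\rangle$ by the grid.
\end{prop}

\begin{proof}
Let $\delta=\delta_0N^{-1/d}$, with $\delta_0\leq1$. Put $z^i_t=w^i_t-t\mathbf e$ and
$$
\chi(t,x)=\delta^{\beta-1}\min\big(\delta,\ \min_i|x-z^i_t|\big).
$$
Then $0\leq\chi\leq1$ and $|\chi(t,x)-\chi(t,x')|\leq|x-x'|^\beta$. The feedbacks $\vartheta_0=\mathbf e$ and $\vartheta_1=(1+\chi)\mathbf e$ belong to $\cH^d(2)$ and are Lipschitz in space. For both drifts $-\vartheta_0$ and $-\vartheta_1$, the unique frozen solutions are the $z^i$, along which $\chi$ vanishes. The grid therefore returns the same values for both.

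Let $X=X^{-\vartheta_1}$ and $t\geq1/2$. Girsanov's theorem and the Cauchy--Schwarz inequality give
$$
\P\big(\min_i|X_t-z^i_t|<\delta\big)\leq e^2\,\P\big(\min_i|W_t-z^i_t|<\delta\big)^{1/2}\leq C(N\delta^d)^{1/2}\leq\tfrac12
$$
if $\delta_0$ is small. Thus $m:=\E\int_0^1\chi(t,X_t)\,dt\geq\delta^\beta/4$. The two exact means differ by $m$, and $Q(\vartheta_1)-Q(\vartheta_0)\geq2m$. For each of the two quantities, the grid makes an error of at least $m/2$ on one of the feedbacks.
\end{proof}

The uniform errors in Theorems \ref{main} and \ref{IS} thus have the optimal order $N^{-\beta/d}$. For feedbacks that are only bounded, no sequence of grids converges uniformly. The proposition concerns the uniform error, and does not exclude a smaller excess variance for a particular selection rule.

\subsection{Stationary quantizers}

The Brownian quantizers used in \cite{FS} are stationary, that is, $\E[W\mid\widehat W]=\widehat W$. So are all optimal quadratic quantizers. This property rules out a polynomial rate.

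\begin{prop}
There is $c_0>0$ such that every stationary quantizer of size $N\geq2$, with its natural weights, satisfies
$$
\sup_{\vartheta\in\cH^d(2)}|Q_N(\vartheta)-Q(\vartheta)|\geq c_0(\log N)^{-6}.
$$
\end{prop}

\begin{proof}
Let $\omega=\langle\mathbf e,W\rangle$ and $\widehat\omega=\langle\mathbf e,\widehat W\rangle$. By \cite{LuP}, the distortion $D=\E\int_0^1(\omega_t-\widehat\omega_t)^2dt$ is at least a constant times $1/\log N$. Stationarity gives
$$
D=\E\int_0^1(\omega_t^2-\widehat\omega_t^2)\,dt\leq1,\qquad\E\,\widehat\omega_t^4\leq3 .
$$
Take $\vartheta(x)=\varepsilon\sin(\lambda\langle\mathbf e,x\rangle)\,\mathbf e$, with $\varepsilon,\lambda\in(0,1]$. Every solution stays within $\varepsilon$ of its driving path $w$, so
$$
\exp\int_0^1|\vartheta(x_t)|^2dt=1+\varepsilon^2\int_0^1\sin^2(\lambda\langle\mathbf e,w_t\rangle)\,dt+O(\varepsilon^3).
$$
Since $\sin^2z=z^2+O(z^4)$, we obtain
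$$
Q(\vartheta)-Q_N(\vartheta)=\varepsilon^2\big(\lambda^2D+O(\lambda^4)+O(\varepsilon)\big),
$$
with absolute constants. Choose $\lambda^2$ to be a small multiple of $D$, and then $\varepsilon$ a small multiple of $D^2$. The difference is at least a constant times $D^6$.
\end{proof}

\end{document}
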